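\documentclass[final]{siamltex}

\usepackage{amsmath,amsfonts,amssymb}

\title{Sharp convergence rates for regular fixed-order
$\mathcal{H}_{\infty}$ control of retarded time-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\gnc}{\gamma_{\mathrm{nc}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\pf}{\noindent\textbf{Proof.\ }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\maketitle

\begin{abstract}
We determine how much $\Hi$ performance is lost when a retarded
time-delay system is controlled by a rational controller of large
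order $k$. The plant may have any number of pointwise delays in its
state, inputs and outputs, but no delayed feedthrough. We assume that
the control problem is regular and that its optimal level exceeds the
one of noncausal control. For one control input and one measurement we
prove a dichotomy: either the optimal controller is rational, or the
loss has the exact order $k^{-(r+1)}$, where $s^{-r}$ is the first
power that carries a delay in the high-frequency expansion of the
optimal controller. For multivariable controllers, provided that the
worst-case disturbance is unique up to scaling, we prove the same upper
bound with $r$ read off from the plant, and we characterize when its
order is exact. If the worst-case disturbance is unique and the leading
delayed term involves one delay, we also find the asymptotic constant.
The lower bounds cover all stabilizing rational controllers of order
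$k$. The upper bounds come from a discretization of the optimal
controller, followed by a correction of bounded order that gains a
factor $1/k$ over the approximation error.
\end{abstract}

\section{Introduction}

The optimal $\Hi$ controller of a plant with time-delays is as a rule
infinite-dimensional, whereas most controllers that are designed and
implemented have finite order. One therefore needs to know how much
performance is given up with a controller of order $k$, and how fast
this loss decreases with $k$.

We study this question for generalized plants of retarded type,
\begin{equation}\label{plant}
P(s)=\begin{bmatrix}P_{11}&P_{12}\\ P_{21}&P_{22}\end{bmatrix}
=C(s)\,(sI-A(s))^{-1}B(s)+
\begin{bmatrix}D_{11}&D_{12}\\ D_{21}&0\end{bmatrix}.
\end{equation}
Here $A(s)=\sum_{i=0}^mA_ie^{-s\tau_i}$, the functions $B$ and $C$ have
the same form, all matrices are real, and the delays
$0=\tau_0<\tau_1<\cdots<\tau_m$ need not be commensurate. There are
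$n_u$ control inputs and $n_y$ measurements. A controller $K$ gives the
closed loop
\[
T(K)=P_{11}+P_{12}K(I-P_{22}K)^{-1}P_{21}.
\]
Let $\gamma_*$ be the infimum of $\|T(K)\|_\infty$ over all stabilizing
controllers, and $\gamma_k$ the infimum over those that are real,
rational and proper, with McMillan degree at most $k$. Our subject is
the loss $\gamma_k-\gamma_*$.

Michiels and Gumussoy \cite{MG} compute the $\Hi$ norm of a given
time-delay system from a spectral discretization of a Hamiltonian
operator; see \cite{Scholl} for a related discretization. Few
discretization points are needed, because only frequencies below a
cut-off matter and the convergence is spectral there. They leave the
application to synthesis aside. It is taken up in \cite{GM}, where
controllers of prescribed order are found by local optimization,
without an estimate of the distance to $\gamma_*$. Optimal controllers
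are known for several classes of delay systems \cite{FOT}, and so is
the convergence of designs based on approximation \cite{Morris,Ozbay}.

The closest quantitative results that we know of are due to Glover, Lam
and Partington \cite{GLP}. They determine optimal rates for the uniform
rational approximation of delay systems, for instance $k^{-r}$ for a
delayed stable rational function of relative degree $r$. Approximation
of coprime factors is applied to robust stabilization in \cite{PG}. A
small gain argument turns an approximation error into an upper bound of
the same order on the loss. It gives no lower bound, because a good
controller need not be uniformly close to an optimal one, and we are
not aware of earlier lower bounds on the rate of $\gamma_k-\gamma_*$.

We show that the true rate is one order faster than the approximation
rate. Under Assumptions~\ref{as1} and~\ref{as2} below, the results are
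the following.
\begin{enumerate}
\item Let $n_u=n_y=1$. Then either the optimal controller is rational,
or $\gamma_k-\gamma_*\asymp k^{-(r+1)}$, where $r\geq1$ is the first
order at which a delay appears in its expansion in powers of $1/s$
(Theorem~\ref{thsingle}). So the convergence is never spectral unless
it terminates.
\item Let $n_u$ and $n_y$ be arbitrary, and let the worst-case
disturbance be unique up to scaling. Then
$\gamma_k-\gamma_*=O(k^{-(r+1)})$, where $r$ now refers to the expansion
of $P$. This order is exact if and only if an explicit scalar component
of the leading delayed term of $P$ is nonzero (Theorem~\ref{thmulti}).
\item In both cases, if the worst-case disturbance is unique and the
relevant scalar term is $ae^{-s\tau}s^{-r}$, then
\begin{equation}\label{law}
\lim_{k\to\infty}k^{r+1}(\gamma_k-\gamma_*)
=\frac{\kappa\,|a|}{\pi(r+1)}\left(\frac{\tau}{\pi}\right)^{r+1}.
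\end{equation}
Here $\sqrt\kappa$ is the size of the jump at time zero of the
worst-case disturbance of unit energy.
\end{enumerate}

The reason for the difference between analysis and synthesis is that
the optimal singular value plot is flat, so that all frequencies
matter. A controller of order $k$ can follow about $k$ periods of
$e^{-j\omega\tau}$, which cover the band $|\omega|\leq\pi k/\tau$; for
unitary approximants this count appears in \cite{JS}. Outside the band
the plot has a ripple of size $\omega^{-r}$, which must be kept below
the level $\gamma_k$. As in the waterbed effect \cite{FL}, lowering the
gain there raises it elsewhere, with a weight proportional to
$\omega^{-2}$. Formula (\ref{law}) is the integral of the product. The
proofs make this picture rigorous.

Section~\ref{sectheo} describes the optimal controller at high
frequency. Section~\ref{secapp} constructs the finite-dimensional
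controllers. Section~\ref{secnum} contains the lower bound and the main
theorems. Examples and concluding remarks follow in
Sections~\ref{secex} and~\ref{seccon}.

\subsection*{Notations and assumptions}
We write

\medskip
\begin{tabular}{ll}
$j$, $\Rb$: & imaginary unit, $\R\cup\{\infty\}$\\
$|\cdot|$, $\sigma_i(\cdot)$: & Euclidean or spectral norm, $i$th
largest singular value\\
$F^\sim(s)$: & $F(-\bar s)^*$, equal to $F(s)^*$ on the imaginary axis\\
$\mathcal H_p$, $\Ht^\perp$: & Hardy space of the right half plane,
complement of $\Ht$ in $L_2$\\
$\Pi_+$, $\Pi_-$: & orthogonal projections on $\Ht$ and $\Ht^\perp$\\
$\|w\|_2^2$: & $\frac1{2\pi}\int_\R|w(j\omega)|^2d\omega$\\
$\zeta$: & the disc variable $(1-s)/(1+s)$\\
$a_k\asymp b_k$: & $a_k/b_k$ lies between two positive constants for
large $k$
\end{tabular}
\medskip

A function is \emph{real} if $F(\bar s)=\overline{F(s)}$, and a rational
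function is \emph{stable} if it belongs to $\Hi$. We suppose that $P$
is not rational, the rational case being classical \cite{ZDG}.

Write $P_{22}=P_u+P_s$, where $P_u$ is the sum of the principal parts at
the finitely many poles in the closed right half plane. Take an
observer-based doubly coprime factorization of $P_u$ \cite{ZDG}.
Multiply its right factor on the left by
$\left[\begin{smallmatrix}I&0\\P_s&I\end{smallmatrix}\right]$, and its
left factor on the right by the inverse of this matrix. This gives
\begin{equation}\label{coprime}
\begin{bmatrix}\tilde X&-\tilde Y\\-\tilde N&\tilde M\end{bmatrix}
\begin{bmatrix}M&Y\\N&X\end{bmatrix}=I,\qquad
P_{22}=NM^{-1}=\tilde M^{-1}\tilde N,
\end{equation}
where both block matrices are real, belong to $\Hi$ and tend to $I$ at
infinity. A controller is stabilizing if
$\left[\begin{smallmatrix}I&-K\\-P_{22}&I\end{smallmatrix}\right]^{-1}\in\Hi$.
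By the Youla parametrization \cite{Vid}, these controllers and their
closed loops are
\begin{equation}\label{youla}
K=(Y+MQ)(X+NQ)^{-1},\qquad T[Q]=T_1+T_2QT_3,\qquad Q\in\Hi,
\end{equation}
with $T_1=P_{11}+P_{12}Y\tilde MP_{21}$, $T_2=P_{12}M$ and
$T_3=\tilde MP_{21}$. Two assumptions are in force everywhere.

\begin{assumption}\label{as1}
The functions $T_1,T_2,T_3$ have no poles in the closed right half
plane. For all $\omega\in\Rb$, $T_2(j\omega)$ has full column rank and
$T_3(j\omega)$ has full row rank.
\end{assumption}

\begin{assumption}\label{as2}
\[
\gamma_*>\gnc:=\sup_{\omega\in\Rb}\ \min_{Q\in\C^{n_u\times n_y}}
|T_1(j\omega)+T_2(j\omega)QT_3(j\omega)|.
\]
\end{assumption}

The first is the usual requirement of stabilizability and regularity.
The second says that a noncausal $Q$ would do strictly better. If $T_2$
and $T_3$ are square, it only requires $\gamma_*>0$.

\section{Theoretical basis}\label{sectheo}

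\subsection{Expansions at high frequency}

An \emph{exponential sum} is a finite sum $\sum_tc_te^{-st}$ with real
exponents $t$ and constant matrices $c_t$.

\begin{definition}\label{defS}
A function $F$ belongs to $\cS$ if there are exponential sums $F_l$,
with $F_0$ constant, such that for every $n$ the function $F$ is
analytic in some strip $|\Re s|<\beta$ and satisfies there
\begin{equation}\label{expansion}
F(s)=\sum_{l=0}^{n-1}F_l(s)s^{-l}+O(|s|^{-n}),\qquad |s|\to\infty.
\end{equation}
The \emph{ripple} $[F]_l$ is $F_l$ without its constant term. The
\emph{ripple order} $r(F)$ is the least $l$ with $[F]_l\neq0$, or
$\infty$ if there is none. We set $\cS^r=\{F\in\cS:\ r(F)\geq r\}$,
$\cS_+=\cS\cap\Hi$ and $\cS^r_+=\cS^r\cap\Hi$.
\end{definition}

The coefficients are unique, because an exponential sum that tends to
zero along the imaginary axis vanishes. We also use $[F]_l$ and $r(F)$
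for functions that satisfy (\ref{expansion}) but are analytic only for
large $|s|$. The class $\cS^r$ is closed under sums, products and
$F\mapsto F^\sim$. By the Neumann series it contains $F^{-1}$ whenever
it contains $F$ and $F(j\omega)$ is invertible for all $\omega\in\Rb$.

\begin{lemma}\label{lemS}
If $F\in\cS_+$, then only exponents $t\geq0$ occur in the $F_l$, and
(\ref{expansion}) holds in a half plane $\Re s>-\beta$. In particular
$F$ is a uniform limit of stable rational functions.
\end{lemma}

\pf Rewrite the expansion as
$F=\sum_{l\leq n}\hat F_l(s)(s+1)^{-l}+R$ with $R=O(|s|^{-n-1})$. The
inverse Fourier transform of $R$ is of class $C^{n-1}$. That of
$e^{-st}(s+1)^{-l}$ has its first jump in the derivative of order $l-1$,
at time $t$. Since that of $F-F_0$ vanishes for negative times, no
$t<0$ can occur. Hence $R\in\Hi$, and $(s+1)^{n+1}R$ is bounded in the
right half plane by the Phragm\'en--Lindel\"of principle. It follows
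that $F$, as a function of $\zeta$, belongs to the disc algebra. \epf

The Neumann series for $(sI-A(s))^{-1}$ shows that $P$ has an expansion
(\ref{expansion}). We put
\[
\rho:=r(P)\geq1.
\]
This number is finite. Indeed, an entry of $P$ is a quotient
$\sum_tn_te^{-st}/\sum_td_te^{-st}$ with polynomials $n_t,d_t$ in $1/s$
and $d_0\neq0$. If its expansion is a power series $\hat p$ without
ripples, then $n_t=d_t\hat p$ for all $t$, and the entry equals
$n_0/d_0$.

The factors in (\ref{coprime}) and $T_1,T_2,T_3$ belong to $\cS^\rho_+$
and are meromorphic in $\C$. If $B$ and $C$ are constant, as in
\cite{MG}, then $\rho\geq2$ and $[P]_2=\sum_{i\geq1}CA_iBe^{-s\tau_i}$.

\subsection{Relations with a Hamiltonian system}

Define
\[
\mathcal W=\{w\in L_2:\ T_3w\in\Ht\},\quad
\mathcal Z=\{z\in L_2:\ T_2^\sim z\in\Ht^\perp\},\quad
\Gamma=\Pi_{\mathcal Z}T_1|_{\mathcal W},
\]
where $\Pi_{\mathcal Z}$ is the orthogonal projection on $\mathcal Z$.
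After an inner-outer factorization of $T_2$ and $T_3$, this is the four
block operator. The distance formula of \cite{FF} (see also
\cite[Chapter~2]{Peller}) states that, for every $T_1\in L_\infty$,
\begin{equation}\label{distance}
\min_{Q\in\Hi}\|T_1+T_2QT_3\|_\infty=\|\Gamma\|.
\end{equation}
If $T_1$ is real, a minimizer can be taken real, by convexity. We call
$\cE=\ker(\gamma_*^2I-\Gamma^*\Gamma)$ the space of \emph{worst-case
disturbances}. Given $w\in\cE$ and an optimal $Q$, put
\[
z=\Gamma w/\gamma_*,\qquad x=T_3w,\quad p=Qx\in\Ht,\qquad
\xi=T_2^\sim z,\quad q=Q^\sim\xi\in\Ht^\perp .
\]

\begin{lemma}\label{lempair}
The dimension of $\cE$ is finite and positive. The functions
$w,z,x,p,\xi,q$ do not depend on the optimal $Q$. They are meromorphic
in $\C$ and belong to $\cS^\rho$ after multiplication by $s+1$. On the
imaginary axis
\begin{equation}\label{pair}
T[Q]w=\gamma_*z,\qquad T[Q]^*z=\gamma_*w,\qquad
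|w|=|z|\leq \mathrm{const}\cdot\min\{|x|,|\xi|\}.
\end{equation}
\end{lemma}

\pf By Assumption~\ref{as2} and a partition of unity there is a function
$Q_c$, continuous on $\Rb$, with $\|T_1+T_2Q_cT_3\|_\infty<\gamma_*$. As
$\Pi_{\mathcal Z}T_2$ annihilates $\Ht$, we have
$\Pi_{\mathcal Z}T_2Q_cT_3=\Pi_{\mathcal Z}T_2\Pi_-Q_cT_3$ on
$\mathcal W$. This operator is compact, because a Hankel operator with
continuous symbol is compact \cite{Peller}. So the essential norm of
$\Gamma$ is less than $\gamma_*=\|\Gamma\|$, and $\gamma_*^2$ is an
isolated eigenvalue of $\Gamma^*\Gamma$ of finite multiplicity.

Since $\Gamma=\Pi_{\mathcal Z}T[Q]|_{\mathcal W}$ and
$\|T[Q]\|_\infty=\gamma_*$, the equalities in (\ref{pair}) hold. They
can be written as the Hamiltonian system
\begin{equation}\label{ham}
\gamma_*z=T_1w+T_2p,\quad x=T_3w,\qquad
\gamma_*w=T_1^\sim z+T_3^\sim q,\quad \xi=T_2^\sim z,
\end{equation}
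which shows that $p$ and $q$ do not depend on $Q$.

Consider (\ref{ham}) as a linear system at a fixed $\omega\in\Rb$. If
$x=0$ and $p=0$, then $\gamma_*|w|^2=w^*T_1^*z=\gamma_*|z|^2$, while
$\gamma_*|z|=|T_1w|\leq\gnc|w|$. So all the unknowns vanish. The same
holds if $\xi=0$ and $q=0$. Thus either pair determines the other four
vectors through a square nonsingular system. With
$|p|\leq\|Q\|_\infty|x|$ and $|q|\leq\|Q\|_\infty|\xi|$, this gives the
inequality in (\ref{pair}). It also gives
$\left[\begin{smallmatrix}\xi\\q\end{smallmatrix}\right]=\mathcal G
\left[\begin{smallmatrix}x\\p\end{smallmatrix}\right]$, where
$\mathcal G$ and $\mathcal G^{-1}$ are meromorphic and belong to
$\cS^\rho$. Setting
$\phi_+=\left[\begin{smallmatrix}x\\p\end{smallmatrix}\right]$,
$\phi_-=\mathcal G(\infty)^{-1}
\left[\begin{smallmatrix}\xi\\q\end{smallmatrix}\right]$ and
$\mathcal K=\mathcal G(\infty)^{-1}\mathcal G-I$, we get
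\begin{equation}\label{RH}
\phi_--\phi_+=\mathcal K\phi_+,\qquad \mathcal K(\infty)=0.
\end{equation}
It remains to prove the regularity statements for $\phi_+$.

By Morera's theorem, $(I+\mathcal K)^{-1}\phi_-$ continues $\phi_+$
meromorphically to the left half plane. The continuation is analytic,
with bounded $L_2$ norms on vertical lines, in some half plane
$\Re s>-\beta$.

Let $\mathcal P_n$ consist of the two-sided Laplace transforms of
functions on $\R$ that have finitely many break points and, between
these, derivatives up to order $n$ that are square integrable with some
weight $e^{2\beta|t|}$, $\beta>0$. By subtracting the jumps, these are
the functions
\[
\sum_{l=1}^n\hat F_l(s)(s+1)^{-l}+R(s),
\]
where the $\hat F_l$ are exponential sums and $(s+1)^nR$ is analytic
with bounded $L_2$ norms in a strip around the axis. The second
description shows that $\mathcal K\mathcal P_n\subset\mathcal P_{n+1}$.
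The first shows that $\Pi_+$, which is truncation to $t>0$, preserves
$\mathcal P_n$. From $\phi_+\in\mathcal P_0$ and
$\phi_+=-\Pi_+\mathcal K\phi_+$ we obtain $\phi_+\in\mathcal P_n$ for
all $n$. As $(s+1)^nR$ is bounded in a smaller strip, $\phi_+$ and
$\phi_-^\sim$ belong to $\cS_+$ and vanish at infinity.

Finally, compare the coefficients of $s^{-l}$ in (\ref{RH}) for
$l=1,\ldots,\rho$. The right hand side only involves coefficients of
$\mathcal K$ and $\phi_+$ of order less than $l$, which are constant by
induction. On the left, $\phi_+$ has only exponents $t\geq0$ and
$\phi_-$ has only exponents $t\leq0$. So both coefficients of order $l$
are constant, and $(s+1)\phi_+\in\cS^\rho$. \epf

\subsection{Properties of the optimal controller}

For $w\neq0$ we put $\bx=(s+1)x$ and $\bxi=(s+1)\xi^\sim$. These are a
column and a row in $\cS_+^\rho$. The next result is related to the
heredity theorems for best and superoptimal analytic approximation
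\cite{Peller,PY}. We give a direct proof for the class $\cS^\rho$.

\begin{proposition}\label{propopt}
Assume that $n_u=n_y=1$ or that $\dim\cE=1$.
\begin{enumerate}
\item There is a real $w\in\cE$ with $\|w\|_2=1$ and
$\kappa:=\lim_{\omega\to\infty}\omega^2|w(j\omega)|^2>0$.
\item If $\dim\cE=1$, then $w$ has no zeros on the imaginary axis, and
there are real $\bx^+,\bxi^+\in\cS_+^\rho$ with $\bx^+\bx=\bxi\bxi^+=1$.
\item There is a real optimal $Q_*\in\cS^\rho_+$ such that, for all
$\omega\in\Rb$, the largest singular value of $T_*:=T[Q_*]$ is simple
and equal to $\gamma_*$. If $n_u=n_y=1$, then $Q_*$ is the only optimal
parameter, and it is meromorphic in $\C$.
\end{enumerate}
\end{proposition}

\pf By (\ref{pair}), if $\theta$ is a scalar function with
$\theta w\in\mathcal W$ and $\theta z\in\mathcal Z$, then
$\theta w\in\cE$.

1. The space $\cE$ is invariant under conjugation, so it contains a real
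$w\neq0$. If $sw\to0$, then $w=O(s^{-2})$ and $sw\in\cE$. This can be
repeated only finitely often, because $\dim\cE<\infty$.

2. By the first assertion and (\ref{pair}), $\bx$ and $\bxi$ do not
vanish at infinity. Suppose that $x(s_0)=0$ with $\Re s_0\geq0$, or that
$\xi(s_0)=0$ with $\Re s_0\leq0$. If $s_0$ is imaginary, then $w,z,x,\xi$
all vanish at $s_0$. In every case $\theta=1/(s-s_0)$ is admissible,
which contradicts $\dim\cE=1$. So $\bx$ has no zeros in the closed unit
disc of the variable $\zeta$, and it has a left inverse in the disc
algebra. If $\alpha$ is a close real rational approximation of a real
left inverse, take $\bx^+=(\alpha\bx)^{-1}\alpha$. The argument for
$\bxi$ is the same.

3. Let first $n_u=n_y=1$. Every optimal parameter equals $Q_*=p/x$. This
function is meromorphic and bounded on the axis, and $\bx(\infty)\neq0$.
Hence $Q_*\in\cS^\rho_+$. By (\ref{pair}) and continuity,
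$\sigma_1(T_*)=\gamma_*$ everywhere. Moreover $T_*(j\omega)$ differs by
a matrix of rank at most one from a matrix of norm at most $\gnc$, so
its other singular values do not exceed $\gnc$.

Let now $\dim\cE=1$. The function $\Lambda=zw^*/|w|^2$ is continuous on
$\Rb$. When $T_1$ is replaced by $T_1-\delta\Lambda$, the operator
$\Gamma$ changes by at most $\delta$ in norm, and $(w,z)$ remains a
singular pair, with singular value $\gamma_*-\delta$. As $\gamma_*$ is
simple and isolated, the new operator has norm $\gamma_*-\delta$ for
small $\delta>0$. By (\ref{distance}) there is a real $Q'\in\Hi$ with
$\|T[Q']-\delta\Lambda\|_\infty=\gamma_*-\delta$. It is optimal for the
original problem, so (\ref{pair}) applies and gives
$\|T[Q']-\gamma_*\Lambda\|_\infty\leq\gamma_*-\delta$.

Let $\hat Q$ be the Fej\'er mean of order $n$ of $Q'$ in the variable
$\zeta$. Taking Fej\'er means does not increase the norm. It commutes
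with multiplication by a continuous function, up to an error that tends
uniformly to zero. Hence
$\|T[\hat Q]-\gamma_*\Lambda\|_\infty\leq\gamma_*-\delta+o(1)$ as
$n\to\infty$, and the functions
\[
e_1=(s+1)p-\hat Q\bx,\qquad e_2=(s+1)q^\sim-\bxi\hat Q
\]
tend uniformly to zero. They belong to $\cS_+^\rho$ and satisfy
$\bxi e_1=e_2\bx$. Therefore
\[
Q_*=\hat Q+e_1\bx^++\bxi^+e_2-\bxi^+(\bxi e_1)\bx^+\in\cS^\rho_+
\]
satisfies $Q_*x=p$ and $Q_*^\sim\xi=q$. Thus $T_*w=\gamma_*z$ and
$T_*^*z=\gamma_*w$, while $\|T_*-\gamma_*\Lambda\|_\infty<\gamma_*$ for
large $n$. The assertion follows. \epf

From now on we assume the hypothesis of Proposition~\ref{propopt} and
fix $w$ and $Q_*$. The optimal controller is $K_*=U_*V_*^{-1}$, with
$U_*=Y+MQ_*$ and $V_*=X+NQ_*$. It has a limit $K_\infty$ at infinity,
and $r(K_*)\geq\rho$. The unit vectors
\[
\hat w=\frac{(1+j\omega)w}{|(1+j\omega)w|},\qquad
\hat z=\frac{(1+j\omega)z}{|(1+j\omega)z|}
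\]
have real limits $w_\infty$ and $z_\infty$. By (\ref{pair}),
\[
y_\infty:=D_{21}w_\infty\neq0,\qquad \eta_\infty:=D_{12}^Tz_\infty\neq0.
\]

\begin{proposition}\label{propf}
We have
\begin{equation}\label{fplant}
\eta_\infty^T[K_*]_\rho\,y_\infty=-
\begin{bmatrix}z_\infty\\K_\infty^T\eta_\infty\end{bmatrix}^T[P]_\rho
\begin{bmatrix}w_\infty\\K_\infty y_\infty\end{bmatrix}.
\end{equation}
\end{proposition}

\pf Near their limits at infinity, the closed-loop gain is a real
analytic function of the matrices $P$ and $K$. Its differential at the
limit point is
\[
\Re\ z_\infty^T\left(\begin{bmatrix}I&D_{12}K_\infty\end{bmatrix}dP
\begin{bmatrix}I\\K_\infty D_{21}\end{bmatrix}
+D_{12}\,dK\,D_{21}\right)w_\infty .
\]
Let $g$ be the left side of (\ref{fplant}) minus the right side.
Inserting the expansions of $P$ and $K_*$ gives
$\gamma_*=\sigma(1/\omega)+\Re\{(j\omega)^{-\rho}g(j\omega)\}
+O(\omega^{-\rho-1})$, with $\sigma$ analytic at zero. So
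$\Re\{j^{-\rho}g(j\omega)\}$ is constant. As $g$ has only positive
exponents, $g=0$. \epf

By (\ref{ham}), the vectors in (\ref{fplant}) do not depend on the
choice of $Q_*$. The next result shows that a scalar optimal controller
cannot be irrational without showing it at some finite order.

\begin{proposition}\label{proprat}
If $n_u=n_y=1$ and $r(K_*)=\infty$, then $K_*$ is rational.
\end{proposition}

\pf As $K_*$ is meromorphic in $\C$, it suffices to show that it is
analytic at infinity. Its expansion is a formal power series $\hat K$ in
$1/s$, valid in the closed right half plane by Lemma~\ref{lemS}. For
scalars $K,K'$ define
\[
\Psi=d\,(1-P_{22}K)(1-P_{22}^\sim K')\det
\begin{bmatrix}\gamma_*I&P_{11}+\frac{P_{12}KP_{21}}{1-P_{22}K}\\[1mm]
P_{11}^\sim+\frac{P_{21}^\sim K'P_{12}^\sim}{1-P_{22}^\sim K'}&\gamma_*I
\end{bmatrix},
\]
where $d$ is a power of $\det(I-A(s)/s)\det(I+A(-s)/s)$ that clears the
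denominators. The variables $K$ and $K'$ enter the matrix through terms
of rank one, so $\Psi$ is affine in each of them. It is a finite sum
\[
\Psi(s;K,K')=\sum_te^{-st}\Psi_t(1/s,K,K')
\]
with polynomials $\Psi_t$, and $\Psi_t(0,K,K')=0$ for $t\neq0$.

Since $\sigma_1(T_*)=\gamma_*$, we have $\Psi(s;K_*(s),K_*(-s))=0$. By
uniqueness of the expansion,
\begin{equation}\label{formal}
\Psi_t(1/s,\hat K(s),\hat K(-s))=0\quad\mbox{for all }t.
\end{equation}
At infinity the singular value $\gamma_*$ is simple, with differential
$\eta_\infty y_\infty\Re\,dK\neq0$. Hence $\partial_K\Psi_0$ and
$\partial_{K'}\Psi_0$ are equal and nonzero at $(0,K_\infty,K_\infty)$.
So $\Psi_0=0$ can be solved as $K'=\mathcal M(1/s,K)$, where
$\mathcal M$ is rational and regular at $(0,K_\infty)$.

Suppose first that all the rational functions
$\Psi_t(1/s,K,\mathcal M(1/s,K))$ vanish identically. For large
imaginary $s$, both $K_*(-s)$ and $\mathcal M(1/s,K_*(s))$ then solve
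the nondegenerate affine equation $\Psi(s;K_*(s),K')=0$. So they are
equal, and by analytic continuation they are equal in $\C$. It follows
that $K_*$ has a finite limit at infinity in the left half plane as
well, and we are done.

Otherwise (\ref{formal}) shows that $\hat K$ is algebraic over the
rational functions. It therefore converges near infinity, to a function
$K_a$ with $\Psi(s;K_a(s),K_a(-s))=0$. The difference $\Delta=K_*-K_a$
is $O(|s|^{-n})$ in the closed right half plane, for every $n$.
Subtracting the two equations gives
\[
\Delta(-s)=-\Xi(s)\Delta(s),\qquad
\Xi(s)=\frac{\partial_K\Psi(s;\cdot,K_*(-s))}
{\partial_{K'}\Psi(s;K_a(s),\cdot)}=1+O(1/s),
\]
for large $|s|$ in a strip. Let $\lambda$ be a smooth function on the
axis that equals $\log\Xi$ for large $|\omega|$. By Cauchy's estimate
both $\lambda$ and $\lambda'$ are square integrable, so the inverse
Fourier transform of $\lambda$ is integrable. Hence
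$\lambda_\pm=\Pi_\pm\lambda$ are bounded and analytic in the right and
left half plane, respectively, and continuous up to the axis.

The functions $e^{\lambda_+(s)}\Delta(s)$ and
$-e^{-\lambda_-(s)}\Delta(-s)$ agree for large imaginary $s$. Together
they form an analytic function near infinity that decays faster than
every power, and hence vanishes. Thus $K_*=K_a$ near infinity. \epf

\section{Finite-dimensional approximation}\label{secapp}

In this section and in \S\ref{parlower} two cases are treated together:
\[
\mbox{(S)}\quad n_u=n_y=1\ \mbox{ and }\ r:=r(K_*)<\infty;\qquad\quad
\mbox{(M)}\quad \dim\cE=1\ \mbox{ and }\ r:=\rho .
\]
In both cases we define the real scalar exponential sum
\begin{equation}\label{deff}
f:=\eta_\infty^T[K_*]_r\,y_\infty .
\end{equation}
Its exponents are positive, and $f\neq0$ in case (S).

\subsection{Discretization}

As in \cite{MG}, all delays are approximated by rational functions with
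common poles. To reach the constant in (\ref{law}) we can spend only one
pole per period, so we use a damped Fourier series instead of
collocation.

\begin{lemma}\label{lemtheta}
Let $\tau,\delta,d>0$. There is a smooth even function
$\chi:\R\to[0,1]$, equal to one on $[-1,1]$, with the following
property. For every real scalar exponential sum $f$ with exponents in
$(0,\tau]$, there are real stable rational functions $\Theta_\Omega$ of
degree at most $(\tau/\pi+\delta)\Omega+1$ such that
\[
\sup_\omega|\Theta_\Omega(j\omega)-\chi(\omega/\Omega)f(j\omega)|
=O(\Omega^{-d}),\qquad\Omega\to\infty .
\]
\end{lemma}

\pf Choose $\theta>1$ with $\theta^3\tau/\pi\leq\tau/\pi+\delta$, let
$\chi$ be supported in $[-\theta,\theta]$, and put $h=\theta\tau$. Let
$\psi$ be a smooth real function with compact support in $(0,h)$, equal
to one near the exponents of $f$. The inverse Fourier transform $g$ of
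$\chi(\omega/\Omega)f(j\omega)$ is a sum of Schwartz kernels of width
$1/\Omega$, centered at these exponents. Hence $\|g\|_{L_1}=O(1)$ and
$\|(1-\psi)g\|_{L_1}=O(\Omega^{-d})$.

Put $\alpha=(d/h)\log\Omega$, and let $c(\omega)$ be the Fourier
transform of $e^{\alpha t}\psi(t)g(t)$. After $n$ integrations by parts,
the Fourier transform of $e^{\alpha t}\psi(t)$ is
$O(\alpha^n\Omega^d|\omega|^{-n})$. By convolution,
$c(\omega)=O(\alpha^n\Omega^{d+1}|\omega|^{-n})$ for
$|\omega|\geq\theta^2\Omega$. Let $\omega_i=2\pi i/h$, $i\in\mathbb Z$.
Taking $n$ large we get
$\sum_{|\omega_i|>\theta^2\Omega}|c(\omega_i)|=O(\Omega^{-d})$. Define
\[
\Theta_\Omega(s)=\frac1h\sum_{|\omega_i|\leq\theta^2\Omega}
\frac{c(\omega_i)}{s+\alpha-j\omega_i}.
\]
This function is real and stable, and it has the required degree. Up to
an error $O(\Omega^{-d})$ in $L_1$, its impulse response is
$e^{-\alpha t}$ times the $h$-periodic extension of $e^{\alpha t}\psi g$,
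that is, $\sum_{i\geq0}\Omega^{-id}(\psi g)(t-ih)$. This differs from
$g$ by $O(\Omega^{-d})$ in $L_1$. \epf

\begin{corollary}\label{corapp}
For real $F\in\cS^r_+$ there are real stable rational functions
$F^\Omega$ of degree $O(\Omega)$ such that, uniformly on the imaginary
axis,
\[
F-F^\Omega=(1-\chi(\omega/\Omega))
\left([F]_r\,s^{-r}+O(|s|^{-r-1})\right)+O(\Omega^{-r-2}),
\]
with a function $\chi$ as in Lemma~\ref{lemtheta}.
\end{corollary}

\pf Write $F=\sum_{l<n}\hat F_l(s)(s+1)^{-l}+R$ with $n=2r+7$. Keep the
constant terms of the $\hat F_l$, and apply Lemma~\ref{lemtheta} with
$d=r+2$ to the remaining part of every entry. By Lemma~\ref{lemS} and
Cauchy's estimate, each derivative of $R$ is $O(|s|^{-n})$ in the closed
right half plane. Since $d/d\zeta=-\frac12(1+s)^2d/ds$, the function $R$
has $r+3$ continuous derivatives with respect to $\zeta$ on the closed
unit disc. Its Taylor polynomial of degree $\lceil\Omega\rceil$
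therefore has the error $O(\Omega^{-r-2})$. \epf

\subsection{Correction of the closed-loop gain}

The discretization perturbs the gain by $O(\Omega^{-r})$ above the
cut-off frequency $\Omega$. We now add two terms of bounded degree. The
first pushes the ripple below the level $\gamma_*$. The second spreads
the resulting increase of the gain evenly over all frequencies.

\begin{proposition}\label{propup}
In the cases (S) and (M) we have $\gamma_k-\gamma_*=O(k^{-r-1})$. If
$\dim\cE=1$ and the exponents of $f$ lie in $(0,\tau]$, then
\begin{equation}\label{upper}
\limsup_{k\to\infty}k^{r+1}(\gamma_k-\gamma_*)\leq
\frac{\kappa\,\|f\|_\infty}{\pi(r+1)}\left(\frac\tau\pi\right)^{r+1}.
\end{equation}
\end{proposition}

\pf \emph{Step 1: linearization.} We represent $K_*=UV^{-1}$ by a real
function
$Z_*=\left[\begin{smallmatrix}U\\V\end{smallmatrix}\right]\in\cS_+^r$
such that $V(\infty)=I$ and $J=\tilde MV-\tilde NU$ is invertible in
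$\cS_+$. In case (M) take $(U,V)=(U_*,V_*)$, so that $J=I$. In case (S),
$V_*$ has finitely many zeros in the closed right half plane. Let $V$ be
a real stable rational function with the same zeros there and
$V(\infty)=1$, and take $U=VK_*$, so that $J=V/V_*$.

If $\left[\begin{smallmatrix}U'\\V'\end{smallmatrix}\right]=Z_*+\Delta$
with $\Delta$ small in $\Hi$, then by (\ref{coprime}) the controller
$K=U'V'^{-1}$ is stabilizing, with parameter
$Q=(\tilde XU'-\tilde YV')(\tilde MV'-\tilde NU')^{-1}$. If $Z_*+\Delta$
is rational, its degree bounds that of $K$. By
Proposition~\ref{propopt} we have, uniformly in $\omega$,
\begin{equation}\label{lin}
\sigma_1(T(K))=\gamma_*+\Re\,\ell_\omega(\Delta)+O(|\Delta|^2),\qquad
\ell_\omega(\Delta)=\frac{\xi^\sim L\,\Delta\,J^{-1}x}{|w|^2},
\end{equation}
where $L=[\tilde X+Q_*\tilde N,\ -\tilde Y-Q_*\tilde M]$. All functions
are evaluated at $j\omega$, and $\ell_\omega$ is extended continuously
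to the zeros of $w$. Moreover
\[
\ell_\omega=\ell_\infty+O\big((1+|\omega|)^{-1}\big),\qquad
\ell_\infty(\Delta)=\eta_\infty^T[I,\ -K_\infty]\,\Delta\,y_\infty,
\qquad \ell_\infty([Z_*]_r)=f.
\]
Fix a real matrix $Z_0$ of rank one with $\ell_\infty(Z_0)=1$, and write
\[
Z_*=(s+1)^{-r}fZ_0+F,\qquad F\in\cS^r_+,\qquad \ell_\infty([F]_r)=0.
\]
The function
\[
b(\omega):=-\Re\{j\omega\,\ell_\omega(Z_0)\}
=-\Re\{j\omega\,(\ell_\omega(Z_0)-1)\}
\]
is even, continuous and bounded on $\R$.

\emph{Step 2: the correcting filter.} Fix $\delta\in(0,1)$. By the
Weierstrass theorem there are $c>0$ and a polynomial $\psi$ in
$1/(1+\nu^2)$ such that
\[
\psi\geq2c+\|f\|_\infty\frac{1+\nu^2}{|\nu|^{r+2}}\,1_{|\nu|\geq1},\qquad
\frac1\pi\int_\R\frac{\psi\,d\nu}{1+\nu^2}\leq
\frac{2\|f\|_\infty}{\pi(r+1)}+\delta .
\]
Let $\Phi$ be the real stable rational function with
$\Re\,\Phi(j\nu)=\psi\,\nu^2/(1+\nu^2)$. Then $\Phi(0)=0$, and Poisson's
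formula gives $\Phi'(0)=\frac1\pi\int\nu^{-2}\Re\,\Phi(j\nu)\,d\nu$. With
$\hat\nu=\min\{1,|\nu|\}$ we thus have
\begin{equation}\label{Phi}
\Re\,\Phi(j\nu)\geq c\hat\nu^2+\|f\|_\infty|\nu|^{-r}1_{|\nu|\geq1},
\qquad 0<\Phi'(0)\leq\frac{2\|f\|_\infty}{\pi(r+1)}+\delta .
\end{equation}

\emph{Step 3: the controller.} Let $Z_1$ be a real stable rational
function that does not depend on $\Omega$. Take $\Theta_\Omega$ from
Lemma~\ref{lemtheta} with $d=r+2$, take $F^{\delta\Omega}$ from
Corollary~\ref{corapp}, and set
\begin{equation}\label{ZOmega}
Z_*+\Delta=\frac{\Theta_\Omega(s)}{(s+1)^r}Z_0+F^{\delta\Omega}(s)
-\frac{\Phi(s/\Omega)}{\Omega^r}Z_0+\frac{\Phi'(0)}{\Omega^{r+1}}Z_1(s).
\end{equation}
As $Z_0$ has rank one, the degree is at most $(\tau/\pi+c_0\delta)\Omega$
for large $\Omega$, where $c_0$ does not depend on $\delta$.

Put $\nu=\omega/\Omega$. The following estimates are uniform in
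$\omega$, with constants that may depend on $\delta$ and $Z_1$. We have
\[
\Delta=-\frac{(1-\chi(\nu))f}{(1+j\omega)^r}Z_0+\Delta'
-\frac{\Phi(j\nu)}{\Omega^r}Z_0+\frac{\Phi'(0)}{\Omega^{r+1}}Z_1
+O(\Omega^{-r-2}),
\]
where $\Delta'$ vanishes for $|\nu|\leq\delta$,
$\Delta'=O(\Omega^{-r})$ and $\ell_\infty(\Delta')=O(\Omega^{-r-1})$.
Hence $|\Delta|=O(\Omega^{-r}\hat\nu+\Omega^{-r-1})$. Since $r\geq1$,
this gives $|\Delta|^2=O(\Omega^{-r-1}\hat\nu+\Omega^{-r-2})$.

The first two terms of $\Delta$ contribute at most
\[
\Omega^{-r}\|f\|_\infty|\nu|^{-r}1_{|\nu|\geq1}+O(\Omega^{-r-1}\hat\nu)
\]
to $\Re\,\ell_\omega(\Delta)$. Because
$\Phi(j\nu)=j\nu(\Phi'(0)+O(\hat\nu))$ and
$\omega(\ell_\omega(Z_0)-1)$ is bounded, the third term contributes
\[
-\Omega^{-r}\Re\,\Phi(j\nu)+\Omega^{-r-1}\Phi'(0)\,b(\omega)
+O(\Omega^{-r-1}\hat\nu).
\]
Insert these estimates and (\ref{Phi}) in (\ref{lin}). Completing the
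square shows that $-c\,\Omega^{-r}\hat\nu^2+O(\Omega^{-r-1}\hat\nu)$ is
at most $O(\Omega^{-r-2})$. We obtain
\begin{equation}\label{gain}
\|T(K)\|_\infty\leq\gamma_*+\frac{\Phi'(0)}{\Omega^{r+1}}\,
\sup_\omega\big(b(\omega)+\Re\,\ell_\omega(Z_1)\big)+O(\Omega^{-r-2}).
\end{equation}
The choice $Z_1=0$, $\Omega=k/(\tau/\pi+c_0\delta)$ proves the first
assertion.

\emph{Step 4: the choice of $Z_1$ when $\dim\cE=1$.} Let $\mu$ be the
probability measure $|w|^2d\omega/2\pi$. On the axis,
$|w|^2\ell_\omega(Z_0)$ equals $H=\xi^\sim LZ_0J^{-1}x$. Here
$(s+1)^2H\in\cS_+$ tends to $-\kappa$. So $sH+\kappa/(s+1)$ belongs to
$\mathcal H_1$ and has integral zero. Consequently
\[
\int b\,d\mu=\frac\kappa{2\pi}\int_\R\Re\frac1{1+j\omega}\,d\omega
=\frac\kappa2 .
\]
Choose an even function $b_1\geq b$, continuous on $\Rb$, with
$b_0:=\int b_1\,d\mu\leq\kappa/2+\delta$. The function
$(b_0-b_1)(1+\omega^2)|w|^2$ is even and continuous on the circle
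$|\zeta|=1$, where it has mean zero. It can therefore be approximated
uniformly by $\Re\{\zeta g(\zeta)\}$, with $g$ a real polynomial. Since
$L\left[\begin{smallmatrix}M\\N\end{smallmatrix}\right]=I$, we have
\[
\ell_\omega\left(g(\zeta)\begin{bmatrix}M\\N\end{bmatrix}
\bxi^+\bx^+J\right)=\frac{g(\zeta)}{(1+j\omega)^2|w|^2}
=\frac{\zeta g(\zeta)}{(1+\omega^2)|w|^2},
\]
and the last denominator is bounded away from zero. Let $Z_1$ be a close
real stable rational approximation of the argument of $\ell_\omega$.
Then $b+\Re\,\ell_\omega(Z_1)\leq\kappa/2+2\delta$ for all $\omega$. Now
(\ref{upper}) follows from (\ref{Phi}) and (\ref{gain}) on letting
$k\to\infty$ and then $\delta\to0$. \epf

\section{Number of controller states}\label{secnum}

\subsection{Lower bound}\label{parlower}

For large $k$ let $K=K^{(k)}$ be a real rational stabilizing controller
of degree at most $k$, and put $T=T(K)$ and
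$\varepsilon_k=\|T\|_\infty-\gamma_*$. We choose $K$ such that
$\varepsilon_k\leq\gamma_k-\gamma_*+k^{-r-2}$. Then
$\varepsilon_k=O(k^{-r-1})$ by Proposition~\ref{propup}. Fix
$\delta\in(0,1)$ and set
\[
I_k=[\delta k,\ k/\delta],\qquad \varphi(\omega)=\Re\{j^{-r}f(j\omega)\}.
\]
We first reduce the problem to the approximation of $\varphi$ from
below, outside a small set.

\begin{lemma}\label{lemlow}
In the cases (S) and (M) there are sets $E_k\subset I_k$ of measure
$O(k^{1/2})$ and continuous real-valued functions $h_k$ on $I_k$ such
that
\begin{enumerate}
\item for every $v\in\R$, $h_k-v$ changes sign at most $k+O(k^{1/2})$
times;
\item $h_k\leq\varphi+o(1)$, uniformly on $I_k\setminus E_k$;
\item $\displaystyle\varepsilon_k\geq\Big(\frac\kappa\pi+o(1)\Big)
\int_{I_k\setminus E_k}\frac{\max\{\varphi-h_k,0\}}{\omega^{r+2}}\,
d\omega-o(k^{-r-1})$.
\end{enumerate}
\end{lemma}

\pf Let $Q$ be the parameter of $K$, and put
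$g=\hat z^*(T_*-T)\hat w=\gamma_*-\hat z^*T\hat w$. The function
$|w|^2g=\xi^\sim(Q_*-Q)x$ belongs to $\mathcal H_1$, so its integral is
zero. With $d\mu=|w|^2d\omega/2\pi$ we get
\begin{equation}\label{waterbed}
u:=\Re\,g+\varepsilon_k\geq0,\qquad\int u\,d\mu=\varepsilon_k,\qquad
\int|\Re\,g|\,d\mu\leq2\varepsilon_k .
\end{equation}
Kolmogorov's inequality \cite{Garnett} states that, for
$H\in\mathcal H_1$, the set where $|H|>\lambda$ has measure at most
$\mathrm{const}\cdot\|\Re H\|_{L_1}/\lambda$. Apply it to $H=|w|^2g$.
Since $|w|^2\asymp k^{-2}$ on $I_k$, the set
\[
E_k=\{\omega\in I_k:\ |g|>k^{1/2-r}\}
\]
has measure $O(\varepsilon_kk^{r+3/2})=O(k^{1/2})$. The estimates below
are uniform on $I_k\setminus E_k$. First,
\begin{equation}\label{rows}
|(T-T_*)\hat w|^2\leq(\gamma_*+\varepsilon_k)^2-\gamma_*^2
+2\gamma_*\Re\,g=O(k^{1/2-r}),
\end{equation}
and the same bound holds for $|\hat z^*(T-T_*)|^2$.

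By Assumption~\ref{as1}, $\|Q\|_\infty$ is bounded independently of $k$.
By (\ref{youla}), the same holds on $I_k$ for $\Delta:=K-K_*$. We have
\[
T-T_*=G_1\Delta(I-G_0\Delta)^{-1}G_2=G_1(I-\Delta G_0)^{-1}\Delta G_2,
\]
where
\[
\begin{array}{c}
G_0=(I-P_{22}K_*)^{-1}P_{22}=O(1/k),\\[1mm]
G_1=P_{12}(I-K_*P_{22})^{-1}\to D_{12},\qquad
G_2=(I-P_{22}K_*)^{-1}P_{21}\to D_{21}.
\end{array}
\]
Put $y=G_2\hat w$ and $\eta=G_1^*\hat z$. As $D_{12}$ and $D_{21}^T$ are
injective, (\ref{rows}) and its counterpart give
$|\Delta y|^2+|\eta^*\Delta|^2=O(k^{1/2-r})$. Therefore
\begin{equation}\label{glin}
-g=\eta^*\Delta y+\eta^*\Delta G_0(I-\Delta G_0)^{-1}\Delta y
=\eta^*\Delta y+O(k^{-r-1/2}).
\end{equation}

Next, there are real polynomials $\eta_0,y_0$ in $1/s$, independent of
$k$, with
\begin{equation}\label{freeze}
\eta^*\Delta y=\eta_0^\sim\Delta y_0+o(k^{-r}).
\end{equation}
In case (M), $\eta$ and $y$ have no ripple of order less than $r$, by
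Lemma~\ref{lempair}. So they differ by $O(k^{-r})$ from such
polynomials, and the error in (\ref{freeze}) is
$O(k^{-r})(|\Delta y|+|\eta^*\Delta|)+O(k^{-2r})$. In case (S) take
$\eta_0=\eta_\infty$ and $y_0=y_\infty$. This changes the product of
scalars $\eta^*\Delta y$ by a factor $1+O(1/k)$, and the product is
$O(k^{1/2-r})$ by (\ref{glin}).

Write $K_*=K^0+[K_*]_rs^{-r}+O(s^{-r-1})$, with $K^0$ a real polynomial
in $1/s$. Then
\[
g=fs^{-r}-R_k+o(k^{-r}),\qquad R_k=\eta_0^\sim(K-K^0)y_0 .
\]
The scalar function $R_k$ is real and rational of degree at most
$k+O(1)$. Hence $\Re\,R_k(j\omega)$ is a rational function of $\omega^2$
of degree at most $k+O(1)$, without poles on $I_k$. By the Weierstrass
theorem on $[\delta^2,\delta^{-2}]$ and rescaling, there are polynomials
$\pi_k$ of degree at most $k^{1/2}$ with
$\pi_k(\omega^2)=\omega^r(1+o(1))$ on $I_k$.

The function $h_k(\omega)=\pi_k(\omega^2)\Re\,R_k(j\omega)$ has the
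first property, and
\[
0\leq\pi_k(\omega^2)\,u=\varphi-h_k+o(1)\quad\mbox{on }I_k\setminus E_k.
\]
This gives the second property. The third follows from
(\ref{waterbed}), because $u$ is even and
$d\mu=(\kappa+o(1))\,d\omega/(2\pi\omega^2)$ on $\pm I_k$. \epf

\begin{proposition}\label{proplow}
In the cases (S) and (M), if $f\neq0$, then
$\liminf k^{r+1}(\gamma_k-\gamma_*)>0$. If $f=ae^{-s\tau}$, this lower
limit is at least the right hand side of (\ref{law}).
\end{proposition}

\pf The function $\varphi$ is almost periodic and nonzero, with mean
zero. So there are $c,l_0>0$ such that every interval of length $l_0$
contains an interval of length $c$ on which $\varphi\geq c$, and one on
which $\varphi\leq-c$. Choose $\delta$ so small that $I_k$ contains $3k$
disjoint intervals of length $l_0$.

Call an interval \emph{good} if it meets $E_k$ in a set of measure at
most $k^{-1/4}$. All but $O(k^{3/4})$ of the intervals are good. On each
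good interval $h_k$ takes a negative value, by the second property in
Lemma~\ref{lemlow}. By the first property, $h_k\leq0$ throughout at
least $k$ good intervals, when $k$ is large. Each of these contributes
at least $\frac12c^2(\delta/k)^{r+2}$ to the integral in the third
property. This proves the first assertion.

Let now $f=ae^{-s\tau}$ with $a\neq0$, so that $\varphi$ is a sinusoid
of amplitude $|a|$ and period $2\pi/\tau$. Let $\delta$ be small, and
cut $I_k$ at the minima of $\varphi$. Again all but $O(k^{3/4})$ periods
are good. Fix a level $v\in(-|a|,|a|)$. In each period the set
$\{\varphi>v\}$ is a central interval, which occupies a fraction
$\vartheta(v)$ of the period.

For large $k$, every good period contains points on both sides of this
interval at which $h_k<v$. If $h_k>v$ somewhere in the central interval,
then $h_k-v$ changes sign twice in that period. Hence, apart from at
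most $k/2+o(k)$ periods, the period is good and $h_k\leq v<\varphi$ on
its whole central interval. Since $\omega^{-r-2}$ decreases, the worst
case is that the excluded periods are the first ones. Their total length
is at most $\pi k/\tau+o(k)$. Thus
\[
\liminf_{k\to\infty}k^{r+1}\int_{I_k\setminus E_k}
\frac{1_{h_k\leq v<\varphi}}{\omega^{r+2}}\,d\omega\geq
\vartheta(v)\int_{\delta+\pi/\tau}^{1/\delta}\frac{d\nu}{\nu^{r+2}}.
\]
We have $\max\{\varphi-h_k,0\}=\int_\R1_{h_k\leq v<\varphi}\,dv$.
Moreover $\int_{-|a|}^{|a|}\vartheta(v)\,dv$ is the mean of
$\varphi+|a|$, which is $|a|$. Fatou's lemma and the third property
give
\[
\liminf_{k\to\infty}k^{r+1}\varepsilon_k\geq\frac{\kappa|a|}\pi
\int_{\delta+\pi/\tau}^{1/\delta}\frac{d\nu}{\nu^{r+2}}.
\]
Letting $\delta\to0$ completes the proof. \epf

\subsection{Convergence rates}

Propositions~\ref{propopt}, \ref{proprat}, \ref{propup}
and~\ref{proplow} together yield the first main result.

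\begin{theorem}\label{thsingle}
Let the plant (\ref{plant}) satisfy Assumptions~\ref{as1}
and~\ref{as2}, with $n_u=n_y=1$. Then the optimal controller $K_*$ is
unique, and exactly one of the following statements holds.
\begin{enumerate}
\item $K_*$ is rational, and $\gamma_k=\gamma_*$ for all large $k$.
\item $r=r(K_*)$ is finite, $r\geq\rho$, and
$\gamma_k-\gamma_*\asymp k^{-(r+1)}$.
\end{enumerate}
In the second case, if $\dim\cE=1$ and
$\eta_\infty[K_*]_ry_\infty=ae^{-s\tau}$, then (\ref{law}) holds.
\end{theorem}

For multivariable controllers we use Proposition~\ref{propf} and case
(M) of Propositions~\ref{propup} and~\ref{proplow}.

\begin{theorem}\label{thmulti}
Let the plant (\ref{plant}) be irrational and satisfy
Assumptions~\ref{as1} and~\ref{as2}, with $\dim\cE=1$. Let $f$ be the
right hand side of (\ref{fplant}).
\begin{enumerate}
\item If $f\neq0$, then $\gamma_k-\gamma_*\asymp k^{-(\rho+1)}$.
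\item If $f=0$, then $\gamma_k-\gamma_*=o(k^{-(\rho+1)})$.
\item If $f=ae^{-s\tau}$, then (\ref{law}) holds with $r=\rho$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Under the hypotheses of either theorem, $\gamma_k-\gamma_*=O(k^{-2})$.
If only the state is delayed, that is, if $B$ and $C$ are constant, then
$\gamma_k-\gamma_*=O(k^{-3})$.
\end{corollary}

\section{Examples}\label{secex}

The following examples show that both exponents of the corollary are
attained, and that every $r\geq1$ occurs. Let $G$ be a strictly proper
scalar plant of retarded type. Assume that its only pole in the closed
right half plane is a simple pole $\lambda>0$, with residue $\varrho$.
Robust stabilization under additive uncertainty corresponds to
\[
P=\begin{bmatrix}0&1\\1&G\end{bmatrix},\qquad T(K)=\frac K{1-GK}.
\]
We can take $M=\tilde M=T_2=T_3=(s-\lambda)/(s+\lambda)$, so that
Assumption~\ref{as1} holds and $\gnc=0$. The closed loops are the
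functions $MS$ with $S\in\Hi$ and $S(\lambda)=-2\lambda/\varrho$. Hence
$\gamma_*=2\lambda/|\varrho|$ and $T_*=-2\lambda M/\varrho$.

A worst-case disturbance satisfies $Mw\in\Ht$ and $w\in\Ht^\perp$. So
$\dim\cE=1$, $w=\sqrt{2\lambda}/(s-\lambda)$ and $\kappa=2\lambda$. From
$K_*=T_*/(1+GT_*)$ we get $r=r(G)$ and $f=\pm\gamma_*^2[G]_r$.

\begin{example}
Let $G=e^{-s\tau}/(s-\lambda)$. Then $r=1$,
$\gamma_*=2\lambda e^{\lambda\tau}$ and
\[
\frac{\gamma_k-\gamma_*}{\gamma_*}\sim
\frac{2(\lambda\tau)^2e^{\lambda\tau}}{\pi^3k^2}.
\]
For $G=e^{-s\tau}/((s-\lambda)(s+1)^{r-1})$ the loss has the exact order
$k^{-(r+1)}$.
\end{example}

\begin{example}
Let $G=1/(s-a_0-a_1e^{-s\tau})$ with $a_0>|a_1|>0$. By Rouch\'e's
theorem there is exactly one characteristic root $\lambda$ in the closed
right half plane, and it is simple and positive. Here $r=2$,
$[G]_2=a_1e^{-s\tau}$, $\gamma_*=2\lambda|1+a_1\tau e^{-\lambda\tau}|$
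and
\[
\gamma_k-\gamma_*\sim\frac{2\lambda\gamma_*^2|a_1|\tau^3}{3\pi^4k^3}.
\]
\end{example}

\begin{example}
Let $G=1/(s-a_0-\sum_{i=1}^ma_ie^{-s\tau_i})$ with
$a_0>\sum_{i=1}^m|a_i|>0$. In the same way
$\gamma_k-\gamma_*\asymp k^{-3}$, whatever the number of delays and the
rational relations between them.
\end{example}

\section{Discussion and concluding remarks}\label{seccon}

Whenever the order $k^{-(r+1)}$ in the theorems is exact, the least
controller order that achieves the level $\gamma_*+\varepsilon$ grows
like $\varepsilon^{-1/(r+1)}$. This bears on the existing design methods
in three ways.

\begin{itemize}
\item The lower bound does not depend on how the controller is obtained.
It applies to Pad\'e approximation, spectral discretization, controller
reduction and direct optimization alike.
\item An estimate based on the uniform approximation error cannot
distinguish a ripple above the level $\gamma_*$ from one below it. The
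last two terms in (\ref{ZOmega}) exploit this distinction and gain a
factor $1/k$ with a bounded number of additional states.
\item The bound (\ref{upper}) depends on $f$ only through its norm and
its largest exponent. The number of delays does not enter, just as it
does not enter the size of the discretization in \cite{MG}.
\end{itemize}

The results are asymptotic in $k$, and the construction starts from the
optimal controller, so it is not by itself a numerical algorithm. We
have not treated singular problems, the case $\gamma_*=\gnc$, neutral
systems, delayed feedthrough, or multivariable controllers with
$\dim\cE>1$. Two questions remain open within our setting. The first is
the exact order for multivariable controllers when $f=0$. The second is
whether $k^{r+1}(\gamma_k-\gamma_*)$ converges when $f$ contains several
delays.

\end{document}
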